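# Collaborative Bandits and Robust Estimation under Arbitrary Adversary Structures: Near-Optimal Bounds with No Slack in the Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who share a linear bandit, when the set of adversarial agents can be any member of a known family $\mathcal C$. For the family of all sets of size $\alpha M$, Mitra, Adibi, Pappas and Hassani showed that collaboration multiplies each good agent's regret by about $\alpha+1/\sqrt M$. We determine this factor, up to logarithms, for every family in which no two members cover all the agents. It is a Gaussian width $\rho_2$, given by a convex program. Against an omniscient adversary, phased elimination achieves regret $\tilde O(\rho_2\sqrt{dT})$, and every protocol suffers $\tilde\Omega(\rho_2\sqrt T)$. The same width gives the minimax error of robust Gaussian mean estimation.

The upper and lower bounds concern the same family. They therefore hold at constant corruption fractions, for adversarial majorities, and up to the breakdown point. The main ingredient is a coupling theorem: if a single coalition can hide a shift of the mean from weighted averages, then it can hide a polylogarithmically smaller shift from every test.

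## 1. Introduction

Agents who face the same unknown environment can learn faster by pooling their observations, unless some of them lie. Mitra et al. [1] quantified this trade-off for linear bandits. When a fraction $\alpha<1/2$ of the agents is adversarial, their algorithm has regret $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$ per good agent. They also proved a lower bound of $\Omega(\alpha\sqrt T)$ for policies that give all agents the same arm.

This model describes an attacker by a head count. In practice, agents share vendors, sites and network links, and they are compromised in correlated ways. Some large coalitions are plausible, while some small ones are not. Cryptography records this information in an *adversary structure* [2], the family of coalitions that an attacker might control. This leads to the following question.

*Given an arbitrary adversary structure, how much can the good agents gain by collaborating?*

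The main obstacle is the lower bound. The argument in [1] corrupts each agent independently of the others. A general family supports no such distribution, and the server may be able to exploit the dependence to identify good agents.

### 1.1 Our Contributions

- **An Algorithm for Every Structure.** We replace the median in [1] by a max-min of weighted averages. The resulting regret is $\tilde O(\rho_2\sqrt{dT})$ (Theorem 1).
- **Fundamental Limits.** Every protocol has regret $\tilde\Omega(\rho_2\sqrt T+\rho_1\sqrt{dT})$, where $\rho_1\le\rho_2$ is a companion width (Theorem 2). This settles the dependence on $\mathcal C$, $M$ and $T$. It also settles the dependence on $d$ whenever the two widths are comparable.
- **A Coupling Theorem.** For every set family, we determine up to logarithms how far a Gaussian vector can be shifted by changing only the coordinates in one member of the family (Theorem 3). This is our main technical result.
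- **Robust Mean Estimation.** The minimax error under every adversary structure is $\tilde\Theta(\rho_2)$ (Theorem 4).

| Adversary structure | Corrupted fraction | Minimax regret per good agent |
|---|---|---|
| Any $\mathcal C$, fixed $d$ | arbitrary | $\tilde\Theta(\rho_2\sqrt T)$ |
| Any $\alpha M$ agents | $\alpha<1/2$ | $\tilde\Theta((\alpha+M^{-1/2})\sqrt{dT})$ |
| A third of the rows and columns of a grid | $5/9$ | $\tilde\Theta(M^{-1/4}\sqrt{dT})$ |
| Any cut of a complete graph | about $1/2$ | $\tilde\Theta(M^{-1/4}\sqrt{dT})$ |

*Table 1: The general result and three examples, all under Assumption 1.*

### 1.2 Related Work

- **Learning with Adversarial Agents.** The closest work is [1]. A bounded fraction of adversaries is also studied in distributed optimization [3], federated linear bandits [4] and federated Q-learning [5]. Our algorithm samples from its design at random, as in [6]. The nearly orthogonal arms in our lower bound come from work on misspecification [7].
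- **Robust Statistics.** Minimax rates are known for Huber contamination [8], untrusted batches [9], independent corruptions with unequal rates [10], and corruption fractions near one half [11]. Each of these treats a particular model of corruption. General adversary structures and Assumption 1 come from secure computation [2].
- **Probabilistic Tools.** Our adversary keeps its conditional drift at zero, like Kyle's insider [12]. Its posterior is a stochastic localization process [13]. We remove a constant fraction of a defect in each of logarithmically many passes, as in proofs of the spread lemma [14], and we use posterior replicas as in [15]. Those proofs take a new random set for each pass, whereas we must reuse one coalition. To do so, we combine hypercontractivity [16] with a pinning argument in the spirit of [17].

**Notation.** We write $g$ for a standard Gaussian vector in $\mathbb R^M$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $I$ for mutual information. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $\log(2MT)$, or of $\log(2M)$ when there is no horizon.

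## 2. Problem Formulation

There are $M$ agents, a server, a set $\mathcal A\subset\mathbb R^d$ of $K$ arms, and an unknown parameter $\theta_*$. The arms and $\theta_*$ have norm at most one. As in [1], we assume $T\ge Md$. If agent $i$ pulls arm $a$ in round $t$, it observes
$$y_{i,t}(a)=\langle\theta_*,a\rangle+\eta_{i,t}(a).$$
The vectors $\eta_{i,t}(\cdot)$ are i.i.d. over $(i,t)$ and have $\mathcal N(0,1)$ coordinates. The dependence between coordinates is an unknown part of the instance, so both noise models of [1] are covered. We call the array $(y_{i,t}(a))$ the *reward table*.

A *protocol* is any randomized rule by which agents choose arms from their own past rewards and from messages exchanged between rounds.

An *adversary structure* is a nonempty family $\mathcal C$ of subsets of $[M]$. The adversary knows the instance, the protocol and the entire reward table, as in the strong contamination model of robust statistics. Before round 1 it picks $S\in\mathcal C$, and the agents in $S$ then act arbitrarily. It sees everything except coins that have not yet been tossed.

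The regret of agent $i$ is $\mathrm{Reg}_i=\sum_{t\le T}\max_{a}\langle\theta_*,a-a_{i,t}\rangle$. Let $R^*(\mathcal C)$ be the minimax value of $\mathbb E\max_{i\notin S}\mathrm{Reg}_i$ over instances with $K\le4MT$. Protocols may depend on $\mathcal C$, $\mathcal A$ and $T$.

**Assumption 1.** No two members of $\mathcal C$ cover $[M]$.

This is the analogue of $\alpha<1/2$. If it fails, two coalitions can report unrelated means, and the server cannot tell which one is lying.

For a nonempty family $\mathcal U$ of proper subsets of $[M]$, define
$$\rho(\mathcal U)=\min_{(w^U)}\ \mathbb E\max_{U\in\mathcal U}|\langle w^U,g\rangle|,\tag{1}$$
where each $w^U$ is a probability vector that vanishes on $U$. This is a convex program, and
$$\sqrt{2/(\pi M)}\le\rho(\mathcal U)\le\mathbb E\|g\|_\infty\le\sqrt{2\log(2M)}.\tag{2}$$
We set
$$\rho_1=\rho(\mathcal C),\qquad \rho_2=\rho(\{S\cup S':S,S'\in\mathcal C\}).$$

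## 3. Max-Min Phased Elimination

Fix weights that attain $\rho_2$. For $z\in\mathbb R^M$, define
$$\mathrm{MM}(z)=\max_{S\in\mathcal C}\min_{S'\in\mathcal C}\langle w^{S\cup S'},z\rangle,\qquad \|z\|_w=\max_{S,S'\in\mathcal C}|\langle w^{S\cup S'},z\rangle|.$$
Suppose that $\tilde z$ agrees with $z$ outside some $S_*\in\mathcal C$. Then, for every $m\in\mathbb R$,
$$|\mathrm{MM}(\tilde z)-m|\le\|z-m\mathbf 1\|_w.\tag{3}$$
Indeed, choosing $S=S_*$ bounds $\mathrm{MM}(\tilde z)$ from below, and choosing $S'=S_*$ bounds it from above.

**Algorithm 1.** Given $\delta\in(0,1)$, let $\iota=\log(20KMT/\delta)$. All arms start active. Run phases of lengths $n=1,2,4,\dots$ as follows.

1. The server computes a G-optimal design $\pi$ on the active arms [18, Ch. 21]. With $V=\sum_a\pi(a)aa^\top$, every active arm satisfies $a^\top V^\dagger a\le d$.
2. Each agent pulls $n$ arms drawn independently from $\pi$. It sends $\hat\theta_i=n^{-1}V^\dagger\sum_t a_{i,t}\,y_{i,t}(a_{i,t})$.
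3. For each active arm, the server computes $\hat m_a=\mathrm{MM}\big((\langle\hat\theta_i,a\rangle)_{i\le M}\big)$.
4. The server keeps the arms with $\hat m_a\ge\max_b\hat m_b-2\gamma_n$, where $\gamma_n=C\iota^2\rho_2(\sqrt{d/n}+d/n)$.

### 3.1 Analysis of Algorithm 1

**Theorem 1 (Performance of Algorithm 1).** *Under Assumption 1, with probability at least $1-\delta$, every good agent satisfies*
$$\mathrm{Reg}_i\le C\iota^3\rho_2\sqrt{dT}.$$
*In particular, $R^*(\mathcal C)=\tilde O(\rho_2\sqrt{dT})$.*

**Main Takeaways.** The width $\rho_2$ takes the place of $\alpha+1/\sqrt M$ in [1]. The algorithm communicates $O(\log T)$ times and needs no honest majority. The proof is in Appendix A.

## 4. A Lower Bound and Fundamental Limits

**Theorem 2 (Fundamental Limit).** *For every adversary structure satisfying Assumption 1,*
$$R^*(\mathcal C)\ge\frac{c}{\log^{18}(2M)}\left(\rho_2\sqrt T+\rho_1\sqrt{\frac{dT}{\log(4MT)}}\right).$$

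This follows from a statement about Gaussian measures.

**Theorem 3 (Hiding a Shift with One Coalition).** *Let $\mathcal U$ be any nonempty family of proper subsets of $[M]$. There exist a number $\epsilon$ with $c\rho(\mathcal U)/\log^{18}(2M)\le\epsilon\le1$, a random set $U\in\mathcal U$, and random vectors $G,X$ such that:*

1. *$G$ is standard Gaussian and independent of $U$;*
2. *$X_j=G_j+\epsilon$ for every $j\notin U$;*
3. *the law of $X$ is within total variation distance $0.01$ of $\mathcal N(0,I_M)$.*

**Main Takeaways.** Theorem 3 is optimal up to the logarithm, since applying the weights in (1) to $X-G$ shows that such a coupling requires $0.99\epsilon\le2\rho(\mathcal U)$.

The attack uses exactly one member of $\mathcal U$. This is essential for a characterization. In the grid example of Table 1, three coalitions already cover all the agents, so a lower bound that used a few extra coalitions would say nothing about that problem.

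**Proof Idea for Theorem 3.** Convex duality gives a random coalition $U$ and a nonnegative vector $\xi$, supported on $U$, that fluctuates around $\mathbf 1$. By subtracting a multiple of $\xi_j$, the coalition can cancel the drift of coordinate $j$ on average. This works as long as an observer still suspects that $j\in U$.

One pass of this strategy hides a constant fraction of the shift, but it may reveal a great deal about $U$. We therefore publish only a very noisy copy of the pass. The key step, Lemma 4, shows that an observer of this copy cannot clear many agents of suspicion, even with some additional information about $U$. The same coalition can then make another pass. The unfinished work is now hidden from the observer, so each pass treats it as a second unknown. After $O(\log M)$ passes, what remains is undetectable.

Theorem 3 is proved in Appendix B, and Theorem 2 in Appendix C.

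## 5. Extension to Robust Mean Estimation, and Examples

Draw $M$ independent samples from $\mathcal N(m,1)$. An adversary inspects them, chooses $S\in\mathcal C$, and overwrites the samples in $S$. Let $\mathcal E^*(\mathcal C)$ be the minimax value of $\mathbb E|\hat m-m|$.

**Theorem 4 (Robust Mean Estimation).** *Under Assumption 1,*
$$c\rho_2/\log^{18}(2M)\le\mathcal E^*(\mathcal C)\le\rho_2.$$

Thus the estimator $\mathrm{MM}$ is nearly optimal for every structure. The proof is in Appendix C.

Our theorems reduce the statistical problem to computing a width. For lower bounds on the width, note that if $U=U(g)\in\mathcal C$ satisfies $\mathbb E[g_j\mid U]\ge v$ for all $j\notin U$, then $\rho_1\ge v$.

**Example 1 (Head count).** Let $\mathcal C$ consist of all sets of size $\alpha M<M/2$. Taking $U$ to be the $\alpha M$ smallest coordinates of $g$ gives $\rho_1\ge\alpha/\sqrt\pi$. For $\alpha\le1/4$, uniform weights give $\rho_2\le2M^{-1/2}+4\alpha\,\mathbb E\|g\|_\infty$. Together with (2), this shows that both widths are $\tilde\Theta(\alpha+M^{-1/2})$.

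**Example 2 (Vendors and regions).** The agents form an $m\times m$ grid. A coalition is a union of $m/3$ rows and $m/3$ columns. There are at most $4^m$ unions of two coalitions, and each misses at least $M/9$ agents. Uniform weights therefore give $\rho_2\le C/\sqrt m$. Corrupting the $m/3$ rows with the smallest sums, and any fixed columns, gives $\rho_1\ge c/\sqrt m$.

**Example 3 (Cuts).** The agents are the edges of the complete graph on $m\ge5$ vertices, and the coalitions are its cuts. The same counting gives $\rho_2\le C/\sqrt m$. For a uniformly random cut $U$, the vector $\frac12\mathbf 1-\mathbf 1_U$ is $C\sqrt m$-subgaussian. This follows from the Hanson–Wright inequality, because its norm is at most $m$. Its inner product with $w^U$ is $1/2$. Talagrand's comparison inequality [19, §8.6] then gives $1/2\le C\sqrt m\,\rho_1$.

## 6. Conclusion and Future Work

One convex program determines the gain from collaboration under every adversary structure, up to logarithmic factors. Several questions remain open.

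- We have not optimized the logarithmic factor in Theorem 3, and we do not know whether it is needed.
- Our attacks use advance knowledge of the rewards. We do not characterize adversaries who see only the past.
- When $\rho_1\ll\rho_2$, our regret bounds can differ by a factor of up to $\sqrt d$.
- The program (1) has size polynomial in $M$ and $|\mathcal C|$, and $|\mathcal C|$ may be exponential in $M$.

## Appendix A. Analysis of Algorithm 1: Proof of Theorem 1

The seminorm $\|\cdot\|_w$ satisfies $\mathbb E\|g\|_w=\rho_2$. It is $\sqrt{\pi/2}\,\rho_2$-Lipschitz, since $\mathbb E|\langle w^U,g\rangle|\le\rho_2$ for each $U$.

Let $\bar\eta(b)\in\mathbb R^M$ list the agents' averages of $\eta_{i,t}(b)$ over all $n$ rounds of a complete phase. By Gaussian concentration, with probability at least $1-\delta/2$,
$$|y_{i,t}(b)|\le3\sqrt\iota\quad\text{and}\quad\|\bar\eta(b)\|_w\le C\rho_2\sqrt{\iota/n}$$
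for all agents, rounds, arms and phases. Condition on such a table and on the history before a phase.

Fix an active arm $a$ and set $k(b)=a^\top V^\dagger b$. Then $|k(b)|\le d$ on active arms, $\mathbb E_\pi k^2\le d$, and $\mathbb E_\pi[k(b)b]=a$. Let $z_i$ be the value that $\langle\hat\theta_i,a\rangle$ would take if agent $i$ followed the protocol. We have
$$z-\langle\theta_*,a\rangle\mathbf 1=\sum_b\pi(b)k(b)\bar\eta(b)+D,$$
where $D$ has independent centered coordinates. The first term has seminorm at most $C\rho_2\sqrt{\iota d/n}$.

Bernstein's inequality and $\iota\ge\log M$ give
$$\big\|\max_i|D_i|\big\|_{L^\iota}\le C\iota^{3/2}(\sqrt{d/n}+d/n).$$
Symmetrization, the contraction principle, and comparison of random signs with Gaussians give
$$\big\|\|D\|_w\big\|_{L^\iota}\le C\big\|\max_i|D_i|\big\|_{L^\iota}\,\big\|\|g\|_w\big\|_{L^\iota}\le C\iota^2\rho_2(\sqrt{d/n}+d/n).$$

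By Markov's inequality and (3), $|\hat m_a-\langle\theta_*,a\rangle|\le\gamma_n$ except with probability $e^{-\iota}$. Take a union bound over arms and phases. On the resulting event, an optimal arm is never eliminated, and every arm that survives a phase has gap at most $4\gamma_n$. Hence
$$\mathrm{Reg}_i\le2+\sum_{n=2^k\le T}8n\gamma_n\le C\iota^3\rho_2\sqrt{dT},$$
where we used $T\ge Md$ and (2). Taking $\delta=1/(2T)$ bounds $R^*(\mathcal C)$. ∎

## Appendix B. Hiding a Shift: Proof of Theorem 3

Let $\ell=\lceil\log M\rceil+\ell_0$, where $\ell_0$ is a sufficiently large absolute integer. Set
$$\lambda=\rho(\mathcal U)/7,\quad\beta=\lambda^2\ell^{-2},\quad\beta_0=\beta\ell^{-4},\quad\tau^2=\beta_0/\ell,\quad\sigma=\ell^{-7},\quad L=1250\ell.$$
By (2), $\lambda\ge1/(9\sqrt M)$ and $\beta\le1$. We use four standard facts.

**(F1) Donsker–Varadhan.** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^f$.

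**(F2) Sudakov–Fernique [20].** Suppose two finite Gaussian processes have equal means, and each increment of the first has variance at most that of the second. Then the expected maximum of the first is at most that of the second.

**(F3) Hypercontractivity [16].** Let $Z,X$ be $\sigma$-correlated standard Gaussian vectors. Then, for $p\ge1$,
$$\|\mathbb E[f(Z)\mid X]\|_{L^p}\le\|f\|_{L^{1+\sigma^2(p-1)}},\qquad\mathbb E[f(Z)h(X)]\le\|f\|_{L^{1+\sigma}}\|h\|_{L^{1+\sigma}}.$$

**(F4) Information in a point process [21, Ch. 19].** Let $N$ be a multivariate point process on a bounded interval. Suppose it has bounded intensity $f(s)$ given $(P,V,N_{\le s})$, and intensity $\bar x(s)$ given $(P,N_{\le s})$. Then
$$I(N;V\mid P)=\int\mathbb E\sum_j\big[f_j\log(f_j/\bar x_j)-f_j+\bar x_j\big]\,ds.$$

### B.1 Choosing the Coalition

**Lemma 1.** *There are a random $U\in\mathcal U$, with law $\pi$, and a vector $\xi=\xi(U)\in[0,e^{2\ell}-1]^M$ that vanishes outside $U$, with the following properties.*

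*(a) Every law $\nu\ll\pi$ satisfies $\|(\mathbb E_\nu\xi-\mathbf 1)_+\|\le\big(1+\sqrt{2\mathrm{KL}(\nu\|\pi)}\big)/\lambda$.*

*(b) Every random $x\in[0,\beta_0]^M$ coupled with $U$ satisfies $\mathbb E\langle x,\xi\rangle\ge\frac12\mathbb E\|x\|_1-I(x;U)-2$.*

*Proof.* Let $\mathcal W$ be the cone of arrays $(w^U)$ with $w_j^U\le0$ for $j\in U$. We claim that
$$F(w)=\mathbb E\max_U\big[\langle w^U,g\rangle-\lambda\langle w^U,\mathbf 1\rangle+\|w^U\|\big]\ge0\quad\text{on }\mathcal W.$$

Suppose that $F(w)<0$. Taking positive parts contracts distances and does not increase the deterministic terms. By (F2), we may therefore assume tha each $w^U$ is nonnegative and vanishes on $U$.

Write $m_U=\|w^U\|_1$. Each term in the maximum has negative mean, so $\|w^U\|<\lambda m_U$. Let $m_0=\min_Um_U>0$ and $\Phi=\max_U(\langle w^U,g\rangle-\lambda m_U)$. Since $\mathbb E\Phi<0$, the term of mass $m_0$ gives
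$$\mathbb E\Phi_+\le\mathbb E\Phi_-\le2\lambda m_0.$$
Also $\langle w^U/m_U,g\rangle\le\lambda+\Phi_+/m_0$ for every $U$. By the symmetry of $g$, we get $\rho(\mathcal U)\le6\lambda$. This contradiction proves the claim.

Now $F$ is the support function of the compact convex set of arrays
$$\big(\mathbb E[q_U(g)(g-\lambda\mathbf 1)]+y_U\big)_{U\in\mathcal U},$$
where $q(g)$ is a probability vector on $\mathcal U$ and $\|y_U\|\le\mathbb Eq_U(g)$. By separation, this set meets the dual cone of $\mathcal W$. That cone consists of the arrays whose $U$-th entry is zero outside $U$ and nonpositive on $U$.

Take such $(q,y)$, draw $U$ from $q(g)$, and put
$$\xi^0=\mathbf 1-\lambda^{-1}\big(\mathbb E[g\mid U]+y_U/\pi(U)\big).$$
Then $\xi^0$ is nonnegative and vanishes outside $U$. By Jensen's inequality, $\mathbb E[g\mid U]$ is 1-subgaussian. Hence (F1) gives
$$\|\mathbb E_\nu\xi^0-\mathbf 1\|\le\big(1+\sqrt{2\mathrm{KL}(\nu\|\pi)}\big)/\lambda.\tag{4}$$

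Set $\xi_j=\min\{\xi^0_j,(19M)^2\}$. Then (a) holds. Since $\mathbb E\|\xi^0\|^2\le(19M)^2$, we also have $\mathbb E\|\xi^0-\xi\|_1\le1$. For (b), apply (4) to the law of $U$ given $x$, and use
$$\frac{\|x\|}{\lambda}\big(1+\sqrt{2\mathrm{KL}}\big)\le\frac{\|x\|^2}{\lambda^2}+\frac12+\mathrm{KL}\le\frac{\|x\|_1}2+\frac12+\mathrm{KL}.\qquad∎$$

### B.2 Two Invariants

Let $\zeta=\mathbf 1+\xi\in[1,e^{2\ell}]^M$. For $\mathbf j\in[M]^k$, write $\zeta^{\mathbf j}=\zeta_{j_1}\cdots\zeta_{j_k}$. Let $P$ be a random variable, which represents public information, and let $\pi_P$ be the law of $U$ given $P$.

We call $P$ **tame** if, with probability at least $1-e^{-5\ell}$,
$$\mathbb E[\zeta^{\mathbf j}\mid P]\le2^k\,\mathbb E\zeta^{\mathbf j}\quad\text{for all }k\ge1\text{ and all }\mathbf j\in[M]^k.$$

We call $P$ **$\varepsilon$-safe** if every random $x\in[0,\beta_0]^M$ coupled with $(U,P)$ satisfies
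$$\mathbb E\langle x,\xi\rangle\ge\tfrac12\mu-h-2-\varepsilon(\mu+h+1),\quad\text{where }\mu=\mathbb E\|x\|_1,\ h=I(x;U\mid P).$$

A constant is tame, and it is 0-safe by Lemma 1(b).

**Lemma 2.** *Let $P$ be tame. For any random $x\in[0,\beta]^M$ and $U^1,U^2\in\operatorname{supp}\pi$ coupled with $P$,*
$$\mathbb E\sum_jx_j\zeta_j(U^1)\zeta_j(U^2)\le48\,\mathbb E\|x\|_1+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U^1,U^2\mid P,x)\,\|\,\pi_P^{\otimes2}\big)+2.$$

*Proof.* First fix $x$, and let $Q=4\sum_jx_j\zeta_j\zeta'_j$, where $\zeta,\zeta'$ are independent under $\pi$. Let $\nu_{\mathbf j}$ have density $\zeta^{\mathbf j}/\mathbb E\zeta^{\mathbf j}$ with respect to $\pi$. Expanding the power gives
$$\mathbb EQ^{k+1}=\sum_{\mathbf j\in[M]^k}(4x)^{\mathbf j}(\mathbb E\zeta^{\mathbf j})^2\sum_i4x_i(\mathbb E_{\nu_{\mathbf j}}\zeta_i)^2.$$

Since $\mathrm{KL}(\nu_{\mathbf j}\|\pi)\le2\ell k$, Lemma 1(a) bounds the inner sum by
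$$32\|x\|_1+64\beta\ell(k+1)/\lambda^2\le32\|x\|_1+(k+1)/2.$$
Thus $\mathbb EQ^k\le2^{-k}\prod_{i=1}^k(64\|x\|_1+i)$. The binomial series gives
$$\mathbb Ee^Q\le2^{64\|x\|_1+1}\le e^{48\|x\|_1+1}.$$

On the event in the definition of tameness, comparing power series term by term shows that
$$\mathbb E_{\pi_P^{\otimes2}}\exp\Big(\sum_jx_j\zeta_j\zeta_j'\Big)\le\mathbb Ee^Q$$
for every $x$. On this event, apply (F1) conditionally on $(P,x)$. The complementary event contributes at most $Me^{4\ell}e^{-5\ell}\le1$. ∎

### B.3 Noise Preserves the Invariants

Suppose that $Y$ is standard Gaussian and independent of $P$. It may depend on $U$ in any way. Using fresh standard Gaussians $g',g''$, set
$$Z=\sigma Y+\sqrt{1-\sigma^2}\,g',\qquad X=\sigma Z+\sqrt{1-\sigma^2}\,g''.$$
We call the passage from $P$ to $(P,X)$ a **release**. The intermediate vector $Z$ is used only in the analysis.

**Lemma 3.** *Start from a constant $P_0$ and perform up to $L$ releases $P_k=(P_{k-1},X^k)$. Then every $P_k$ and every $(P_{k-1},Z^k)$ is tame.*

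*Proof.* Let $f=\zeta^{\mathbf j}$ have degree $i$, so that $1\le f\le e^{2\ell i}$. Put $p=20\ell$ and $q=1+\sigma^2(p-1)$. Apply (F3), conditionally on $P_{k-1}$, to $\phi=\mathbb E[f\mid P_{k-1},Y^k]$. Since $\phi\ge1$ and $\phi^q\le e^{2\ell i\sigma^2p}\phi$, we get
$$\mathbb E\big[\mathbb E[f\mid P_{k-1},Z^k]^p\big]\le e^{2\ell i\sigma^2p^2}\,\mathbb E\big[\mathbb E[f\mid P_{k-1}]^p\big].$$
By Jensen's inequality, the same bound holds with $P_k$ on the left.

Since $2\ell\sigma^2p^2L\le1$, all these $p$-th moments are at most $e^i(\mathbb Ef)^p$. By Markov's inequality and a union bound, the failure probability is at most $\sum_{i\ge1}(eM2^{-p})^i\le e^{-5\ell}$. ∎

**Lemma 4.** *Suppose that $P$ is $\varepsilon$-safe with $\varepsilon\le1$, and that $(P,Z)$ is tame. Then $(P,X)$ is $(\varepsilon+60\ell^{-3/2})$-safe.*

*Proof.* Let $x\in[0,\beta_0]^M$ be coupled with $(U,P,X)$. We may take it to be independent of $Z$ given $(U,P,X)$. Write
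$$\mu=\mathbb E\|x\|_1,\quad h=I(x;U\mid P,X),\quad\Theta=\mu+h+1,\quad V=(U,Z).$$
Then $I(x;V\mid P,X)=h$. Since $X$ is independent of $U$ given $(P,Z)$,
$$I(x;U\mid P,Z)\le I(x,X;U\mid P,Z)=I(x;U\mid P,Z,X)\le h.\tag{5}$$

We will replace $x$ by a vector $\bar x$ that carries little information about $U$ given $P$ alone. Conditionally on everything, let $N=(N_s)_{s\le\ell^4}$ consist of independent Poisson processes with rates $x_1,\dots,x_M$.

**Step 1: The points say little about $V$.** By Jensen's inequality, the second inequality in (F3) holds, given $P$, for functions of $V$ and $X$. Combine it with (F1), using the $1/(1+\sigma)$-th powers of the marginal densities as test functions. For any law $\nu$ of $(V,X)$, this gives
$$\mathrm{KL}(\nu_V)+\mathrm{KL}(\nu_X)\le(1+\sigma)\,\mathrm{KL}(\nu),$$
where divergences are taken from the corresponding true laws given $P$.

Let $\nu$ be the law given $(P,N)$, average, and use the chain rule. We obtain
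$$I(N;V\mid P)\le(1+\sigma)I(N;V\mid P,X)+\sigma I(N;X\mid P).$$
The first information on the right is at most $h$. Comparing $N$ with Poisson processes of rate $1/M$ bounds the second by $\ell^4(\mu\log M+1)$. Therefore
$$I(N;V\mid P)\le h+\ell^{-2}\Theta.\tag{6}$$

**Step 2: Choosing $\bar x$.** The two intensities in (F4) are
$$\bar x=\mathbb E[x\mid P,N_{\le s}],\qquad f=\mathbb E[x\mid P,V,N_{\le s}].$$
For $u\ge0$ and $v>0$, we have $u\log(u/v)-u+v\ge(v-u)_+^2/(2v)$. By (F4) and (6), there is therefore a deterministic time $s$ at which
$$\mathbb E\sum_j(\bar x_j-f_j)_+^2/\bar x_j\le4\ell^{-4}\Theta,\tag{7}$$
where $0/0=0$. Fix this $s$.

We have $\mathbb E\|\bar x\|_1=\mu$, and (6) bounds $I(\bar x;U\mid P)$. The safety of $P$ yields
$$\mathbb E\langle\bar x,\xi\rangle\ge\tfrac12\mu-h-2-(\varepsilon+2\ell^{-2})\Theta.\tag{8}$$
Since $\mathbb E\langle x,\xi\rangle=\mathbb E\langle f,\xi\rangle$, it remains to bound $\mathbb E\langle\bar x-f,\xi\rangle$ from above.

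**Step 3: The replacement error.** The entries of $\xi$ may be large, so we average them before using (7). Fix an integer $0\le i<6\ell$, and let
$$q=2^i,\qquad J_i=\{j:\beta/2<q\bar x_j\le\beta\}.$$
Given $(P,V,N_{\le s})$, draw independent copies $x^1,\dots,x^q$ of $x$, and let $\hat f$ be their average. Put
$$\mathcal H=(P,Z,N_{\le s},x^1,\dots,x^q),\qquad m=\mathbb E[\xi\mid\mathcal H].$$
By conditioning and Cauchy–Schwarz,
$$\mathbb E\sum_{j\in J_i}(\bar x_j-f_j)\xi_j=\mathbb E\sum_{j\in J_i}(\bar x_j-\hat f_j)m_j\le\sqrt{a_ib_i},$$
where
$$a_i=\mathbb E\sum_{j\in J_i}\frac{(\bar x_j-\hat f_j)_+^2}{\bar x_j},\qquad b_i=\mathbb E\sum_{j\in J_i}\bar x_jm_j^2.$$

The conditional variance of $\hat f_j$ is at most $\beta_0f_j/q$, and $q\bar x_j>\beta/2$ on $J_i$. With (7), this gives
$$\sum_ia_i\le8\ell^{-4}\Theta+4(\beta_0/\beta)\mu\le12\ell^{-4}\Theta.$$

For $b_i$, conditional independence, the chain rule and (5) give
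$$I(\mathcal H;U\mid P,Z)\le I(N_{\le s};U\mid P,Z)+qI(x;U\mid P,Z,N_{\le s})\le qI(x;U\mid P,Z)\le qh.$$
Apply Lemma 2 with public variable $(P,Z)$, weights $q\bar x_j1_{\{j\in J_i\}}$, and two independent draws of $U$ given $\mathcal H$. By convexity, the divergence term is at most $2qh$. Hence $qb_i\le48q\mu+2qh+2$, and so $b_i\le48\Theta$.

Coordinates outside all the $J_i$ have $\bar x_j\le2^{-6\ell}$, so together they contribute at most $e^{-\ell}$. A final use of Cauchy–Schwarz gives
$$\mathbb E\langle\bar x-f,\xi\rangle\le\sqrt{12\ell^{-4}\Theta\cdot288\ell\,\Theta}+e^{-\ell}\le59\ell^{-3/2}\Theta.$$
Combining this with (8) proves the lemma. ∎

### B.4 One Pass of the Attack

The vector $r$ below records the fraction of the shift that remains to be hidden in each coordinate. It is not public.

**Lemma 5.** *Let $P$ be tame and $\frac14$-safe. Let $r\in[0,1]^M$ be coupled with $(U,P)$, and put $\mu=\mathbb E\|r\|_1$. On an extended probability space, there are vectors $Y,B,r^+$ such that:*

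*(i) $Y$ is standard Gaussian and independent of $P$;*

*(ii) $B$ is standard Gaussian and independent of all previously defined variables;*

*(iii) $0\le r^+\le r$, and $Y_j=B_j+\tau(r_j-r_j^+)$ for $j\notin U$;*

*(iv) if $\mu\ge\tau^{-2}$, then $\mathbb E\|r^+\|_1\le(1-1/1250)\mu$.*

*Proof.* **Step 1: Construction.** Condition on $P$, and let $\nu$ be the law of $H=(U,r)$. Under a reference measure, let $(Y_t)_{t\le1}$ be a Brownian motion in $\mathbb R^M$, independent of all previous variables. Define
$$b_{t,j}(H)=\tau\,\frac{r_j\hat m_{t,j}-\xi_j\hat r_{t,j}}{1+\hat m_{t,j}},\qquad\Lambda_t(H)=\exp\Big(\int_0^t\langle b_u(H),dY_u\rangle-\frac12\int_0^t\|b_u(H)\|^2du\Big),$$
where $\hat r_t$ and $\hat m_t$ are the means of $r$ and $\xi$ under the normalization of $\Lambda_t\nu$.

This system has a unique strong solution. Indeed, $b_t$ is linear in the bounded vector $(r,\xi)$, so $\log\Lambda_t$ is a quadratic polynomial in that vector. Its coefficients solve a finite-dimensional stochastic differential equation with bounded Lipschitz coefficients.

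By construction, $\int b_t\Lambda_t\,d\nu=0$, and therefore $\int\Lambda_t\,d\nu=1$ for all $t$. Change measure by the density $\Lambda_1(H)$. Under the new measure:

- given $P$, the process $(Y_t)$ is still a Brownian motion;
- the law of $H$ given $(P,Y_{\le t})$ is $\Lambda_t\nu$;
- by Girsanov's theorem, $B_t=Y_t-\int_0^tb_u(H)\,du$ is a Brownian motion given all previous variables.

Set $Y=Y_1$, $B=B_1$ and
$$r_j^+=r_j\int_0^1\frac{dt}{1+\hat m_{t,j}}.$$
Since $\xi$ vanishes outside $U$, properties (i)–(iii) hold. Moreover,
$$\mu-\mathbb E\|r^+\|_1=\int_0^1\mathbb E\sum_j\frac{\hat r_{t,j}\hat m_{t,j}}{1+\hat m_{t,j}}\,dt.\tag{9}$$

**Step 2: Replicas are nearly independent.** From now on, expectations also average over $P$. Define
$$A=\sup_{0\le s\le t\le1}\mathbb E\sum_j\hat r_{s,j}(1+\hat m_{t,j})^2<\infty.$$
Fix $s\le t$. Given $P$ and the path of $Y$, independently draw $H^0\sim\Lambda_s\nu$ and $H^1,H^2\sim\Lambda_t\nu$. Write $H^a=(U^a,r^a)$. We claim that
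$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(H^0,H^1,H^2\mid P)\,\|\,\nu^{\otimes3}\big)\le3\tau^2A.\tag{10}$$

Relative to the product of $\nu^{\otimes3}$ and Wiener measure, the replicas and the path have joint density $\Lambda_s(H^0)\Lambda_t(H^1)\Lambda_t(H^2)$. Compare this with the law under which the replicas are independent and the path has drift
$$b_u(H^0)1_{\{u\le s\}}+\big(b_u(H^1)+b_u(H^2)\big)1_{\{u\le t\}}.$$
The logarithm of the density ratio is
$$\Gamma=\int_0^s\langle b_u(H^0),b_u(H^1)+b_u(H^2)\rangle\,du+\int_0^t\langle b_u(H^1),b_u(H^2)\rangle\,du.$$
By data processing, the left side of (10) is at most $\mathbb E\Gamma$.

For $v\ge u$, let $\bar b_u^v=\int b_u\Lambda_v\,d\nu$. This is a martingale in $v$. The conditional independence of the replicas therefore gives
$$\mathbb E\Gamma\le3\int_0^1\mathbb E\|\bar b_u^1\|^2du.$$
Finally,
$$(\bar b^1_{u,j})^2=\tau^2\Big(\frac{\hat r_{1,j}\hat m_{u,j}-\hat m_{1,j}\hat r_{u,j}}{1+\hat m_{u,j}}\Big)^2\le\tau^2\big(\hat r_{1,j}+\hat r_{u,j}\hat m_{1,j}^2\big).$$
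Since $\mathbb E\hat r_1=\mathbb E\hat r_u$, we get $\mathbb E\|\bar b_u^1\|^2\le\tau^2A$. This proves (10).

**Step 3: Progress.** Assume $\mu\ge\tau^{-2}$. Apply Lemma 2 to $x=\beta r^0$ and $U^1,U^2$. By the chain rule, its divergence term is bounded by (10). Taking the supremum over $s$ and $t$ gives
$$\beta A\le48\beta\mu+3\tau^2A+2.$$
Since $\tau^2/\beta=\ell^{-5}$, it follows that $A\le50\mu$.

Next take $s=t$. The pair $(U^1,P)$ has the law of $(U,P)$, and (10) gives $I(r^0;U^1\mid P)\le150\tau^2\mu$. Apply safety to $x=\beta_0r^0$ and divide by $\beta_0=\ell\tau^2$. This gives
$$\mathbb E\sum_j\hat r_{t,j}\hat m_{t,j}\ge\frac\mu4-\frac54\cdot\frac{150\mu}{\ell}-\frac{9\mu}{4\ell}\ge\frac\mu5.$$
By Cauchy–Schwarz, the integrand in (9) is at least $(\mu/5)^2/A\ge\mu/1250$. ∎

### B.5 Completing the Proof

Take $U$ from Lemma 1. Let $P_0$ be constant and $r^{(0)}=\mathbf 1$. For $k=1,\dots,L$, apply Lemma 5 to $(P_{k-1},r^{(k-1)})$ to obtain $Y^k$, $B^k$ and $r^{(k)}$. Then release $Y^k$ to obtain $P_k=(P_{k-1},X^k)$.

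Lemmas 3 and 4 justify each step by induction, because $60L\ell^{-3/2}\le1/4$.

The sequence $\mathbb E\|r^{(k)}\|_1$ is nonincreasing, and it contracts until it falls below $\tau^{-2}$. Since $M(1-1/1250)^L\le1$, the final vector $r=r^{(L)}$ satisfies
$$\mathbb E\|r\|^2\le\mathbb E\|r\|_1\le\tau^{-2}.$$

By Lemma 5(i), the vectors $X^k$ are independent standard Gaussians. By Lemma 5(ii), so are the vectors
$$G^k=X^k-\sigma^2(Y^k-B^k),$$
and these are jointly independent of $U$. Put
$$\bar X=L^{-1/2}\sum_kX^k,\qquad\bar G=L^{-1/2}\sum_kG^k,\qquad\epsilon_1=\sigma^2\tau/\sqrt L.$$
Telescoping Lemma 5(iii) gives $\bar X_j=\bar G_j+\epsilon_1(1-r_j)$ for $j\notin U$.

With a fresh standard Gaussian $g$, define
$$X=\frac{\bar X+\epsilon_1r+g}{\sqrt2},\qquad G=\frac{\bar G+g}{\sqrt2},\qquad\epsilon=\frac{\epsilon_1}{\sqrt2}=\frac{\rho(\mathcal U)}{350\,\ell^{18}}.$$
Properties 1 and 2 hold. Conditioning on $(\bar X,r)$ shows that the total variation distance between the laws of $X$ and $(\bar X+g)/\sqrt2$ is at most
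$$\epsilon_1\mathbb E\|r\|\le\sigma^2/\sqrt L\le0.01.$$
The second vector is standard Gaussian, so property 3 holds. ∎

## Appendix C. Lower Bound Analysis: Proofs of Theorems 4 and 2

**Proof of Theorem 4.** The upper bound follows from (3).

For the lower bound, apply Theorem 3 to the family of unions of two members of $\mathcal C$, and write $U=S\cup S'$. Set $X^+=G+\epsilon\mathbf 1$. Couple $X$ with a standard Gaussian $X^-$ so that $X^-=X$ with probability at least $0.99$.

Let $W$ equal $X^+$ on $S$ and $X^-$ elsewhere. When the coupling succeeds, $W$ differs from $X^-$ only on $S$, and from $X^+$ only on $S'$.

Take $X^-$ as the clean data when the mean is $0$, and $X^+$ when the mean is $\epsilon$. In each case, the adversary samples the remaining variables conditionally on the clean data. It presents $W$ whenever the coupling succeeds. On that event, an estimator's errors in the two cases sum to at least $\epsilon$. Hence $\mathcal E^*(\mathcal C)\ge0.99\epsilon/2$. ∎

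**Proof of Theorem 2.** Let $(g_{i,t})$ be a fresh standard Gaussian array. For $x\in\mathbb R^M$, define
$$s_{i,t}(x)=\frac{x_i}{\sqrt T}+g_{i,t}-\frac1T\sum_{u\le T}g_{i,u}.$$
If $x\sim\mathcal N(m\mathbf 1,I_M)$, these entries are i.i.d. $\mathcal N(m/\sqrt T,1)$.

**Step 1: The term $\rho_2\sqrt T$.** Use the coupling from the preceding proof. Take the arms $\{0,e_1\}$ and the parameters $\pm\Delta e_1$, where $\Delta=\epsilon/(2\sqrt T)$. In the two instances, the rewards of $e_1$ are $s_{i,t}(X^\pm)-\Delta$. The rewards of arm $0$ are independent noise, common to both instances.

When the coupling succeeds, the adversary corrupts $S$ in the negative instance and $S'$ in the positive one. The corrupted agents follow the protocol as if the rewards of $e_1$ were $s_{i,t}(W)-\Delta$. With common coins, the two executions are identical.

By Assumption 1, some agent lies outside $S\cup S'$. This agent is good in both executions, and its two regrets sum to $T\Delta$. Thus $R^*(\mathcal C)\ge0.99\epsilon\sqrt T/4$.

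**Step 2: The term $\rho_1\sqrt{dT}$.** Let $K=4MT$ and $\kappa=2\sqrt{\log K/d}$. If $\kappa>1/2$, Step 1 suffices, because $\rho_1\le\rho_2$. Otherwise, choose $K$ unit vectors whose pairwise inner products are at most $\kappa$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Run the protocol with no corrupted agents and with independent $\mathcal N(0,1)$ rewards. Some arm $a_*$ is then pulled, by any agent in any round, with probability at most $MT/K=1/4$.

Apply Theorem 3 to $\mathcal C$ itself, obtaining new $\epsilon,U,G,X$. Let $\Delta=\epsilon/(\kappa\sqrt T)\le1$, $\theta_*=\Delta a_*$ and $c_a=\langle a,a_*\rangle/\kappa$. With another fresh Gaussian array $(g'_{i,t})$, associate to each $x\in\mathbb R^M$ the table
$$y_{i,t}(a)=c_as_{i,t}(x)+\sqrt{1-c_a^2}\,g'_{i,t}\quad(a\ne a_*),\qquad y_{i,t}(a_*)=\Delta+g'_{i,t}.$$

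For $x=G+\epsilon\mathbf 1$, this is a valid reward table for $\theta_*$. The adversary corrupts $U$, and its agents follow the protocol on the table for $x=X$. The two tables agree for every good agent.

If $X$ were exactly standard Gaussian, all rewards fed to the protocol would be independent $\mathcal N(0,1)$ until the first pull of $a_*$. Hence, with probability at least $3/4-0.01$, no good agent ever pulls $a_*$. Every other arm has gap at least $\Delta/2$, so
$$R^*(\mathcal C)\ge0.37\,T\Delta\ge c\,\epsilon\sqrt{dT/\log K}.$$

Averaging the bounds from the two steps proves the theorem. ∎
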